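# Who, but Not When: The Complexity of Learning Linear Threshold Influence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influence function of a network maps a set of initial adopters to the probability that each node eventually adopts. In the linear threshold model, polynomially many cascades suffice to learn this function, even if they record only who adopted and not when (Narasimhan, Parkes and Singer, 2015; He, Xu, Kempe and Liu, 2016). Polynomial-time algorithms, however, have needed the adoption times. Whether they can do without them has remained open.

We show that they cannot, under standard cryptographic assumptions and for hypotheses of any form. With *fixed* thresholds, even weak learning is hard on undirected, unweighted networks with a constant number of uniformly random seeds. With *random* thresholds, a polynomial-time learner would solve learning parity with noise in dimension $d$ in time $2^{O(\sqrt d)}$. Proper learning is NP-hard even when all weights are bounded away from their extreme values. On the positive side, random-threshold networks with *symmetric* weights are properly learnable in polynomial time. A final set reveals the value of every node, so the lower bounds must control what these values leak. We do so by adapting a technique that Joshi et al. (2026) developed for chain-of-thought supervision.

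## 1 Introduction

In the linear threshold model, a person adopts a behavior once enough of their neighbors have done so. It is one of the two standard models of influence in networks [KKT03]. Its parameters are rarely known, so the outcome of a seeding must be predicted from past cascades. These often come without reliable times: a survey shows who adopted, but not in what order.

Narasimhan, Parkes and Singer [NPS15] formulated this as a PAC learning problem. For fixed thresholds, they proved that polynomially many *final active sets* suffice. Their polynomial-time algorithm requires activation times. He, Xu, Kempe and Liu [HXKL16] extended the sample bound to random thresholds and noted that it does not yield an efficient algorithm.

Known hardness results for threshold circuits do not close this gap. They assume that the learner sees only the output of a circuit, whereas a final set shows the value of every gate. A layered circuit with visible gates is easy to learn, one gate at a time, by linear programming. This leaves the question:

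> *Can linear threshold influence functions be learned efficiently from seed sets and final active sets alone?*

**In this work.** We answer the question negatively for both fixed thresholds (Theorem 1) and random thresholds (Theorem 2). To our knowledge, these are the first computational lower bounds for this problem. We also show that the proper learning guarantee of [HXKL16] cannot be made efficient under its own boundedness assumption (Theorem 3). Finally, we give an efficient algorithm for random thresholds with symmetric weights (Theorem 4).

Our starting point is the work of Joshi, Magen, Srebro, Tsilivis and Vardi [JMSTV26] on heterogeneous chains of thought. They also face a learner who sees all intermediate values. Their solution is to compute a hard function in such a way that the whole trace can be generated from the label alone. We treat a final set as a trace with its order erased, and obtain this property from the cycles of a network.

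### 1.1 Background: learning influence functions

Let $G=(V,E)$ be a directed graph on $n$ nodes, with weights $w_{uv}\ge0$ on its arcs. Write $w_v(S)=\sum_{u\in S}w_{uv}$. A cascade from a seed set $X\subseteq V$ evolves by
$$Y_0=X,\qquad Y_{t+1}=Y_t\cup\{v: w_v(Y_t)\ge\theta_v\},$$
and its final set is $Y=Y_n$. There are two versions of the model.

- **Fixed thresholds** [NPS15]. The numbers $\theta_v>0$ are parameters of the network.
- **Random thresholds** [KKT03, HXKL16]. The weights satisfy $w_v(V)\le1$. In each cascade, the $\theta_v$ are independent and uniform on $(0,1]$.

The *influence function* is $F_v(X)=\Pr[v\in Y\mid X]$.

## 2 Learning from final sets: definitions and results

**Definition 2.1.** The learner knows $G$ and receives independent pairs $(X,Y)$, where $X$ follows an unknown distribution $\mathcal D$. The loss of a hypothesis $h:2^V\to[0,1]^V$ is
$$\mathcal L(h)=\mathbb E_{X\sim\mathcal D}\ \frac1n\sum_{v}|h_v(X)-F_v(X)|.$$
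The learner has *error* $\varepsilon$ if $\mathbb E\,\mathcal L(h)\le\varepsilon$. It is *proper* if it outputs parameters of the model on $G$, with $h$ their influence function.

For fixed thresholds and Boolean $h$, this is the 0–1 loss. Excess squared loss $\varepsilon^2$ implies $\mathcal L\le\varepsilon$, and loss $\varepsilon$ with probability $1-\delta$ implies error $\varepsilon+\delta$. Our lower bounds therefore apply to the definitions in [NPS15, HXKL16]. The hardness assumptions are stated in Section 6.

### 2.1 Hardness with fixed thresholds

A favorable case for the learner has mutual influence, ties of equal strength, known thresholds, and a few uniformly random seeds. Even here, efficient prediction is essentially no better than guessing.

**Theorem 1.** *Assume that local pseudorandom generators with polynomial stretch exist (Assumption 1). For every polynomial-time learner and every $\eta\in(0,1/2)$, there is a constant $K$ such that, for infinitely many $n$, the learner has expected loss above $1/2-\eta$ on some $n$-node fixed-threshold network. The weights are symmetric and lie in $\{0,1\}$, the thresholds are known, and $X$ is a uniformly random $K$-subset of $V$.*

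In these networks, every cascade either stops at once or reaches every node. The learner knows that $Y$ is $X$ or $V$, but cannot predict which.

### 2.2 Hardness with random thresholds

Random thresholds make the model much more regular. The influence function becomes submodular [KKT03], and nodes no longer act as threshold gates. If $G$ is acyclic, the activation probability of an unseeded node is linear in the states of its predecessors, so regression suffices. Our main result shows that cycles make the problem hard.

**Theorem 2.** *Under the subexponential hardness of either learning parity with noise (Assumption 2) or learning with errors (Assumption 3), no algorithm learns random-threshold networks to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.*

The reductions for Theorems 1 and 2 use only the sum $\sum_v h_v(X)$. Thus it is already hard to predict the expected *size* of a cascade, which is the objective in influence maximization.

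### 2.3 Hardness of proper learning with bounded weights

Call a random-threshold network *$\lambda$-bounded* if all arc weights and all sums $w_v(V)$ lie in $[\lambda,1-\lambda]$. Theorem 2 of [HXKL16] shows that this class is properly learnable from polynomially many cascades.

**Theorem 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no proper learner learns $0.01$-bounded networks to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. This holds even if the output weights need not be $0.01$-bounded.*

The restriction to proper learners is necessary here, because improper learning is easy for constant $\lambda$ (Section 7.2).

### 2.4 An algorithm for symmetric weights

With fixed thresholds, symmetry does not help the learner. With random thresholds, it can replace the activation times.

**Theorem 4.** *Random-threshold networks are properly learnable to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, under every seed distribution, if either*

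*(a) the activation times are observed, or*

*(b) only final sets are observed, and $w_{uv}=w_{vu}$ for all $u,v$.*

*In both cases, the learned law of $Y$ given $X$ has expected total variation error at most $\varepsilon$.*

Part (a) rests on a known concavity property. We include it to confirm that the missing times cause the hardness in Theorems 2 and 3.

## 3 Discussion

Polynomially many cascades suffice with or without activation times, but efficient learning in general requires the times. The difficulty comes from feedback. A cascade that returns to its starting point can overwrite all evidence of how it began.

**Future directions.** Two refinements of Theorem 2 remain open.

- Improper learning of $\lambda$-bounded networks is easy for constant $\lambda$ and hard for $\lambda=2^{-n}$. Is time $\mathrm{poly}(n,1/\varepsilon,1/\lambda)$ possible?
- Under the usual conjecture on sparse noisy parities, we exclude time $n^{o(\log(1/\varepsilon))}$. Is there a matching algorithm, or is learning hard for some absolute constant $\varepsilon$?

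**Outline.** Section 4 explains the ideas, and Section 5 discusses earlier work. Section 6 lists the tools and assumptions. Section 7 gives further consequences. The appendices prove the theorems.

## 4 Technical overview

### 4.1 Reduction for Theorem 1: a fork made of feedback

On an input where an OR of gates outputs 0, every gate outputs 0, so the trace reveals nothing. On the other inputs, the trace reveals which gate fired. The *distribution fork* of [JMSTV26] handles these inputs with a second circuit, an AND representation of the same function, whose trace is then all ones.

We have only one network, but it may contain cycles. We let any gate that fires activate the entire network. The trace is then trivial on both sides.

### 4.2 Reduction for Theorem 2: hiding the factors of a polynomial in a ring

With random thresholds, every node has total incoming weight at most one. Two different gates therefore cannot each activate a third with certainty in one step.

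We instead arrange the gates in a ring, where each gate activates *all the inputs* of the next. Any firing travels around the ring and activates everything. The learner sees a single bit, and the probability that no gate fires is a product of affine functions of $X$. The individual factors stay hidden.

This product must now equal a hard function, up to a known affine change. We start from a function $f(t)$ of a secret sum $t\in\{0,\dots,M\}$, such as a parity. We interpolate it by a polynomial $p$ and factor $1+\rho p$ over the reals. For $\rho=2^{-5M}$, all roots are far from the range of $t$. Each linear or quadratic factor then has coefficients small enough to serve as the weights of one gate.

### 4.3 Reduction for Theorem 3: two explanations for one outcome

In a bounded network, every node may fail to activate, so feedback no longer erases the trace. We use pairs of nodes that influence each other with weights $c$ and $d$. Under suitable seedings, exchanging $c$ and $d$ leaves the law of the final set unchanged. The marginals still determine the product $cd$. These products encode an exact cover problem, and the reduction can generate the data without knowing a solution.

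### 4.4 Idea behind Theorem 4

By the matrix-tree theorem, the probability of a final set is a determinant times a product of affine functions. For symmetric weights, the matrix is positive semidefinite, so the log-likelihood is concave.

## 5 Related work

**Learning influence.** The closest works are [NPS15, HXKL16]. Du et al. [DLBS14] and He et al. also give improper learners based on random features. The number of features they need depends on a likelihood ratio that can be exponential in $n$. Theorem 2 shows that no choice of features gives a polynomial-time guarantee in general.

With activation times, likelihoods are known to be concave in several models [NS12, KLZ24]. Without times, graph recovery has been studied for independent cascades on restricted graphs [AHK14, HC19]. The classical hardness results for maximizing influence [KKT03] and computing it exactly [CYZ10] concern networks with known parameters.

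**Hardness of learning.** The principle of simulating a trace from its label, and the distribution fork, come from [JMSTV26]. That paper does not consider networks of influence. The term gates in Theorem 1 follow the DNF construction of Daniely and Vardi [DV21]. Quadratic features were used for a similar purpose by Klivans and Sherstov [KS09].

Feldman and Kothari [FK14] reduce learning disjoint DNFs to learning coverage functions. Their learner sees only the function value, so the reduction does not apply to final sets. Splitting a secret into blocks to obtain a sparse problem is a standard device, and Vardi [Var26] derives hardness of juntas from subexponential LWE. We claim no novelty for that step.

## 6 Preliminaries

Running time includes evaluating the hypothesis, which may be randomized. A proper hypothesis can be evaluated to the required accuracy by simulation. Our reductions stop a learner that exceeds its time bound.

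### 6.1 Standard tools

**Parent representation** [KKT03]. With random thresholds, let each node $v$ independently choose parent $u$ with probability $w_{uv}$, and no parent otherwise. Then $Y$ has the law of the set of nodes whose chain of parents, including the node itself, meets $X$.

**Stochastic gradient descent** [SB14, Chapter 14]. Consider convex losses with gradient norm at most $B$ on a convex set of diameter $D$. Averaged projected stochastic gradient descent on $m$ examples has expected excess risk at most $BD/\sqrt m$.

### 6.2 Cryptographic assumptions

**Assumption 1 (local pseudorandom generators [Gol00, DV21]).** For every integer $r>1$, there are a constant $K$ and a predicate $P:\{0,1\}^K\to\{0,1\}$ with the following property. Draw $\sigma\in\{0,1\}^N$ uniformly, and draw $N^r$ independent uniform ordered $K$-tuples $S$ of distinct indices. No polynomial-time algorithm distinguishes the pairs $(S,P(\sigma_S))$ from pairs with uniform labels, with advantage above $1/3$ for all large $N$.

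The next two assumptions concern samples $(a,\langle a,s\rangle+e)$ over $\mathbb Z_q$. The secret $s$ and the vectors $a$ are uniform in $\mathbb Z_q^d$, and the errors $e$ are independent. A *distinguisher* tells these samples from uniform ones with constant advantage for all large $d$.

**Assumption 2 (LPN).** For $q=2$ and $e\sim\mathrm{Bernoulli}(1/4)$, no distinguisher runs in time $2^{O(\sqrt d)}$.

The best known running time is $2^{O(d/\log d)}$ [BKW03].

**Assumption 3 (LWE).** Let $q$ be the smallest prime above $d^2$. Let $e$ be a centered Gaussian of standard deviation $q/(d\sqrt{2\pi})$, rounded to an integer. No distinguisher runs in time $2^{O(d^{2/3}\log d)}$.

By Regev's reduction [Reg09], Assumption 3 holds unless GapSVP and SIVP have $2^{o(d)}$-time quantum algorithms for polynomial approximation factors.

## 7 Additional results

### 7.1 A general reduction and the dependence on accuracy

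A *counting problem of order $M$* has an unknown set $A\subseteq[N]$ with $|A|\le M$ and an unknown function $f:\{0,\dots,M\}\to[-1,1]$. Examples $(x,y)\in\{0,1\}^N\times\{\pm1\}$ have an arbitrary marginal on $x$ and satisfy
$$\mathbb E[y\mid x]=f(t(x)),\qquad t(x)=\sum_{i\in A}x_i.$$

**Theorem 5.** *Suppose random-threshold networks can be learned to error $\varepsilon$ in time $\tau(n,\varepsilon)$. Then for every counting problem of order $M\ge1$ and every $\delta>0$, one can learn $g:\{0,1\}^N\to[-1,1]$ with $\mathbb E|g(x)-f(t(x))|\le\delta$ in time*
$$\mathrm{poly}(N,M)\cdot\tau\big((M+1)(2N^2+3),\ \delta\,2^{-6M-2}\big).$$

A noisy parity of $k$ variables is a counting problem of order $k$. Hence time $n^{o(\log(1/\varepsilon))}$ would let us learn such parities in time $N^{o(k)}$, which is conjectured to be impossible.

Every $k$-junta also becomes a counting problem, of order $2^k-1$. Repeat each variable $2^{k-1}$ times, and put $2^{j-1}$ copies of the $j$-th relevant variable in $A$. Hence time $\varphi(1/\varepsilon)\,\mathrm{poly}(n)$, for any function $\varphi$, would make $k$-juntas learnable to constant error in time $\varphi'(k)\,\mathrm{poly}(N)$ for some $\varphi'$.

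### 7.2 Improper learning of bounded networks

**Proposition 7.1.** *Theorem 2 holds for $2^{-n}$-bounded networks. For constant $\lambda$, the class of $\lambda$-bounded networks is improperly learnable in time $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* In the networks of Appendix B, every node has total incoming weight one. Let $\lambda=2^{-n}$ and replace each arc weight $w$ by $(1-(n+1)\lambda)w+\lambda$. The resulting network is $\lambda$-bounded.

Each parent distribution changes by at most $(n+1)\lambda$ in total variation. So the law of a cascade, and each $F_v$, changes by at most $n(n+1)\lambda$. The reductions use $2^{O(M)}\mathrm{poly}(n)$ cascades and have $n\ge M^3$. Their advantage therefore changes by $o(1)$.

Now let $\lambda$ be constant. By the parent representation, $F_v(X)$ is a sum over simple backward paths from $v$. Each term is the product of the path's weights, times the indicator that the path's last node is its only seed. Paths longer than $L=\lceil\lambda^{-1}\ln(1/\varepsilon)\rceil$ contribute at most $(1-\lambda)^L\le\varepsilon$. In-degrees are at most $1/\lambda$, so at most $(L+1)\lambda^{-L}=\mathrm{poly}(1/\varepsilon)$ paths remain. Least squares on their indicators, with coefficients in $[0,1]$, gives error $O(\varepsilon)$. ∎

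## References

- [AHK14] K. Amin, H. Heidari, M. Kearns. Learning from contagion (without timestamps). ICML 2014.
- [BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM 2003.
- [CYZ10] W. Chen, Y. Yuan, L. Zhang. Scalable influence maximization in social networks under the linear threshold model. ICDM 2010.
- [DLBS14] N. Du, Y. Liang, M.-F. Balcan, L. Song. Influence function learning in information diffusion networks. ICML 2014.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
- [FK14] V. Feldman, P. Kothari. Learning coverage functions and private release of marginals. COLT 2014.
- [Gol00] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC 2000.
- [Gon85] T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 1985.
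- [HC19] J. Hoffmann, C. Caramanis. Learning graphs from noisy epidemic cascades. arXiv:1903.02650.
- [HXKL16] X. He, K. Xu, D. Kempe, Y. Liu. Learning influence functions from incomplete observations. NeurIPS 2016.
- [JMSTV26] N. Joshi, R. Magen, N. Srebro, N. Tsilivis, G. Vardi. Learning to think from multiple thinkers. arXiv:2604.24737.
- [KKT03] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.
- [KLZ24] A. Kagan, E. Levina, J. Zhu. General linear threshold models with application to influence maximization. Preprint, 2024.
- [KS09] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS 2009.
- [NPS15] H. Narasimhan, D. Parkes, Y. Singer. Learnability of influence in networks. NeurIPS 2015.
- [NS12] P. Netrapalli, S. Sanghavi. Finding the graph of epidemic cascades. arXiv:1202.1779.
- [Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM 2009.
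- [SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.
- [Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.

## A Proof of hardness with fixed thresholds

Suppose the learner uses $n^c$ cascades, for an integer $c\ge1$. Take $K$ and $P$ from Assumption 1 with $r=c+2$. Necessarily $K\ge2$.

### A.1 The network

Let $L=\lceil2K^2/\eta\rceil$. Partition $[N]$ into color classes $C_1,\dots,C_L$ whose sizes differ by at most one. The public graph $G$ is complete. Below, "adjacent" means weight one in both directions, and all other weights are zero. For a secret $\sigma\in\{0,1\}^N$, the nodes are as follows.

- The *inputs* are the elements of $[N]$. They have threshold 1.
- Each color $\ell$ has a *collision gate* of threshold 2, adjacent to all of $C_\ell$.
- Each choice of colors $\ell_1<\dots<\ell_K$ and of $b\in P^{-1}(1)$ has a *term gate* of threshold $K$. For each $j$, it is adjacent to the inputs $i\in C_{\ell_j}$ with $\sigma_i=b_j$.
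- There are $2K$ *relays* of threshold 1, adjacent to each other and to all gates.

Thus $n=N+O(1)$, and the thresholds do not depend on $\sigma$.

Call a $K$-set $X$ *rainbow* if it consists of inputs with distinct colors. In that case, let $S(X)$ list it in increasing order of color. For large $N$, a uniform $K$-subset of $V$ is rainbow with probability at least $1-K^2/L-o(1)\ge1-\eta$.

**Lemma A.1.** *Let $|X|=K$. If $X$ is rainbow and $P(\sigma_{S(X)})=0$, then $Y=X$. Otherwise $Y=V$.*

*Proof.* Once any gate or relay is active, all relays become active. They activate all gates, and the collision gates activate all inputs. If $X$ is not rainbow, it contains a gate, a relay, or two inputs of one color. In each case $Y=V$.

If $X$ is rainbow, only term gates can activate in the first step. A term gate does so exactly when its colors are those of $X$ and $b=\sigma_{S(X)}$. Such a gate exists if and only if $P(\sigma_{S(X)})=1$. ∎

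The lemma also holds if nodes exert influence only in the step after their activation, because at least $K$ relays then activate simultaneously.

### A.2 Proof of Theorem 1

Suppose the learner has error $1/2-\eta$ for all $\sigma$ and all large $N$. Split a challenge of $N^{c+2}$ pairs $(S,y)$ into $N$ equal blocks. Call a pair *usable* if the colors strictly increase along $S$. This has probability at least $1/(2\cdot K!)$, and the underlying set of a usable tuple is a uniform rainbow set.

Run the following trial on each block.

1. Generate $n^c$ cascades. For each, draw a uniform $K$-subset $X$ of $V$. If it is not rainbow, output $(X,V)$. Otherwise, replace $X$ by the underlying set of the next usable pair $(S,y)$. Output $(X,V)$ if $y=1$ and $(X,X)$ if $y=0$.
2. Run the learner to obtain $h$.
3. Take one more usable pair $(S,y)$, with underlying set $X$. Guess $y=1$ with probability $\bar h=\frac1n\sum_vh_v(X)$, and guess $y=0$ otherwise.

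The trial succeeds if the guess is correct. The block runs out of usable pairs with probability $o(1)$, in which case a fair coin decides success.

With uniform labels, the trials succeed independently with probability $1/2$.

With pseudorandom labels, condition on $\sigma$. The trials are again independent, and by Lemma A.1 the cascades have the correct law. In step 3, $F_v(X)=y$ for every $v\notin X$. So for large $N$, a trial fails with probability at most
$$\mathbb E|\bar h-y|+o(1)\le\frac{1/2-\eta}{1-\eta}+\frac Kn+o(1)\le\frac12-\frac\eta3.$$
Accept if at least a $1/2+\eta/6$ fraction of the trials succeed. By Hoeffding's inequality, the advantage tends to one, contradicting Assumption 1. ∎

## B Proof of hardness with random thresholds

### B.1 Rings and their factors

A *ring* has gates $g_0,\dots,g_M$ and disjoint layers of nodes $I_0,\dots,I_M$, indexed modulo $M+1$. Every node of $I_j$ has a single incoming arc, of weight one, from $g_{j-1}$. The gate $g_j$ has an incoming arc from every node of $I_j$, and these weights sum to one.

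**Lemma B.1.** *If $X\subseteq\bigcup_jI_j$, then $Y\in\{X,V\}$ and*
$$\Pr[Y=X]=\prod_{j=0}^M w_{g_j}(I_j\setminus X).$$

*Proof.* Only gates can activate in the first step. They remain inactive independently, $g_j$ with probability $1-w_{g_j}(X)=w_{g_j}(I_j\setminus X)$. If all remain inactive, the cascade stops.

If $g_j$ activates, then all of $I_{j+1}$ becomes active. The gate $g_{j+1}$ then receives weight one and activates, whatever its threshold. Continuing around the ring gives $Y=V$. ∎

We now fix the layers. Each contains nodes $\mathsf{on}$ and $\mathsf{off}$, and nodes $(i,i',+)$ and $(i,i',-)$ for every $(i,i')\in[N]^2$. Thus $n=(M+1)(2N^2+3)$, and the graph depends only on $N$ and $M$.

For $x\in\{0,1\}^N$, the seed set $X(x)$ contains the following nodes of every layer:

- the node $\mathsf{on}$;
- the nodes $(i,i',+)$ with $x_ix_{i'}=0$;
- the nodes $(i,i',-)$ with $x_ix_{i'}=1$.

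In particular, $|X(x)|\le n/2$.

**Lemma B.2.** *Let $R(x)=1+\sum_{i,i'}c_{ii'}x_ix_{i'}$ with $\|c\|_1\le1$. The weights into $g_j$ can be chosen so that $w_{g_j}(I_j\setminus X(x))=R(x)/2$ for all $x$.*

*Proof.* Split $c=c^+-c^-$ into positive and negative parts. Give $(i,i',\pm)$ weight $c^\pm_{ii'}/2$, and give $\mathsf{off}$ weight $(1-\|c^-\|_1)/2$. These weights are nonnegative and sum to $(1+\|c^+\|_1)/2\le1$. Give the remainder to $\mathsf{on}$. The unseeded weight is
$$\tfrac12\Big(\sum c^+_{ii'}x_ix_{i'}+\sum c^-_{ii'}(1-x_ix_{i'})+1-\|c^-\|_1\Big)=R(x)/2.\qquad∎$$

**Lemma B.3.** *Let $\kappa=2^{-M-1}$ and $\rho=2^{-5M}$. For every counting problem $(A,f)$ of order $M$, there are ring weights such that, for all $x$,*
$$\Pr[Y=X(x)]=\kappa\big(1+\rho f(t(x))\big).$$

*Proof.* Let $p$ be the real polynomial of degree at most $M$ that interpolates $f$. For complex $z$ with $|z|\le3M$, Lagrange's formula gives
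$$|p(z)|\le\sum_{j=0}^M\frac{(4M)^M}{j!\,(M-j)!}=\frac{(8M)^M}{M!}\le(8e)^M<\frac1\rho.$$
So every root $\zeta$ of $Q=1+\rho p$ satisfies $|\zeta|>3M$.

Write $Q(t)=Q(0)\prod_\zeta(1-t/\zeta)$. Pair the conjugate roots and add factors equal to one as needed. This gives
$$Q(t)=Q(0)\prod_{j=1}^M(1+\alpha_jt+\beta_jt^2),\qquad|\alpha_j|\le\frac2{3M},\quad|\beta_j|\le\frac1{9M^2},$$
with real coefficients.

Substitute $t=\sum_{i\in A}x_ix_i$ and $t^2=\sum_{i,i'\in A}x_ix_{i'}$. Each factor then has the form in Lemma B.2, with $\|c\|_1\le2/3+1/9<1$. Realize half of the $j$-th factor at $g_j$. At $g_0$, put weight $Q(0)/2\in(0,1)$ on $\mathsf{off}$ and the rest on $\mathsf{on}$. By Lemma B.1, $\Pr[Y=X(x)]=2^{-M-1}Q(t(x))$. ∎

### B.2 Proof of Theorem 5

Given an example $(x,y)$, let $X=X(x)$. Output $(X,X)$ with probability $\kappa(1+\rho y)\in(0,1)$, and $(X,V)$ otherwise. This requires no knowledge of $A$ or $f$. Since $\mathbb E[y\mid x]=f(t(x))$, the output has exactly the law of a cascade in the ring of Lemma B.3.

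Run the learner with $\varepsilon=\delta\,2^{-6M-2}$ to obtain $h$. Every unseeded node has activation probability $1-\kappa(1+\rho f(t(x)))$. Estimate this number by
$$\bar h(x)=\frac{\sum_vh_v(X)-|X|}{n-|X|}.$$
Since $|X|\le n/2$, the expected absolute error of $\bar h$ is at most $2\varepsilon$.

Let $g(x)$ be $(1-\bar h(x)-\kappa)/(\kappa\rho)$, clipped to $[-1,1]$. Then $\mathbb E|g(x)-f(t(x))|\le2\varepsilon/(\kappa\rho)=\delta$. ∎

### B.3 Proof of Theorem 2

Suppose a $\mathrm{poly}(n,1/\varepsilon)$-time learner exists. Under each assumption, we convert challenge samples $(a,b)$ into examples $(x,y)$ and apply Theorem 5 with $\delta=1/8$. We then take a fresh example and accept with probability $(1+yg(x))/2$.

For uniform samples, $y$ will be a uniform sign independent of $x$, so we accept with probability $1/2$. For a counting problem with $|f|\ge1/2$ everywhere,
$$\mathbb E[yg(x)]\ge\mathbb E[f(t(x))^2]-\delta\ge1/8,$$
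so the advantage is at least $1/16$.

In both conversions, we pad $a$ and $s$ with zeros and split them into $k$ blocks $a_j,s_j$ of equal length.

**Under Assumption 2.** Use $k=\lceil\sqrt d\rceil$ blocks of length $k$. For $j\in[k]$ and $u\in\mathbb Z_2^k$, set $x_{j,u}=\langle a_j,u\rangle\bmod2$. Set $y=(-1)^b$.

LPN samples give a counting problem with $A=\{(j,s_j):j\in[k]\}$ and $f(t)=(-1)^t/2$. Here $M=k$ and $N=k2^k$. The distinguisher runs in time $2^{O(\sqrt d)}$, a contradiction.

**Under Assumption 3.** Use $k=\lceil d^{1/3}\rceil$ blocks of length $k^2$. For each sample, draw a uniform bit $\beta$, and set $b'=b+\beta\lfloor q/2\rfloor$ and $y=(-1)^\beta$. If $b$ is uniform, then $y$ is independent of $(a,b')$.

For $j\in[k]$ and $u\in\mathbb Z_q^{k^2}$, define
$$r_{j,u}=\frac{(b'\,\mathbf 1[j=1]-\langle a_j,u\rangle)\bmod q}{q}\in[0,1).$$
Let $x$ contain each number $\lfloor10k\,r_{j,u}\rfloor$ in unary, using $10k$ bits. Let $A$ consist of the bits belonging to the pairs $(j,s_j)$. Then $M=10k^2$ and $N=10k^2q^{k^2}$.

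The number $t(x)/(10k)$ is within $1/10$ of $\sum_jr_{j,s_j}$. For an LWE sample, this sum equals $(e+\beta\lfloor q/2\rfloor)/q$ modulo one. Define $f(t)=1$ if $t/(10k)$ is within $1/4$ of an integer, and $f(t)=-1$ otherwise. For large $d$, we have $y=f(t(x))$ whenever $|e|\le q/20$. This condition fails with probability $\exp(-\Omega(d^2))$.

The distinguisher uses $2^{O(d^{2/3}\log d)}$ time and samples. By a union bound, with probability $1-o(1)$ all its examples agree with those of the counting problem $(A,f)$. Its advantage is at least $1/16-o(1)$, a contradiction. ∎

## C Proof of hardness of proper learning

We reduce from exact cover by 3-sets, which is NP-complete even when every element lies in exactly three sets [Gon85].

### C.1 A system of equations

Build an undirected graph $H$ with one node per element and a triangle $T_1,T_2,T_3$ for each set $T$. Join $T_1$ to the three elements of $T$. All degrees are at most five. Call $T_1$ and $T_2$ *copy nodes*. Call $T_3$ and the elements *sum nodes*.

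Each edge gives two arcs, with unknowns $z_{uv}$ and $z_{vu}$. Let $\nu=0.0002$ and consider these equations:

1. $z_{uv}z_{vu}=\nu$ on every edge.
2. All arcs entering a given copy node have the same value.
3. The entering values sum to $0.03$ at each $T_3$, and to $0.04$ at each element.

Let $\xi$ be the value entering $T_1$. By equations 1 and 2, the value entering $T_2$ is $\nu/\xi$, and the values entering $T_3$ are $\nu/\xi$ and $\xi$. Equation 3 at $T_3$ then forces $\xi\in\{0.01,0.02\}$.

So $T_1$ sends either $0.01$ to all three of its elements or $0.02$ to all three. Equation 3 at the elements says that the sets sending $0.02$ form an exact cover. Conversely, every exact cover gives a solution in this way.

### C.2 The network and its seed sets

Given a solution $z$, give each arc $e$ of $H$ weight $z_e$. For each node $v$ of $H$, add the following nodes, each with a single outgoing arc to $v$:

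- for every arc $e$ of $H$ entering $v$, four *sources* $(e,0),\dots,(e,3)$, each of weight $0.02-z_e/3$;
- two *pads*, the first of weight $0.94/3-0.06(\deg_Hv-1)$ and the second of weight $0.94/3$.

Add two dummy nodes that point to each other, and an arc from one of them to every source and pad. These arcs have weight $1/2$. The dummies are never seeded, so unseeded sources and pads stay inactive under any weights.

All weights are at least $0.01$, every node has an incoming arc, and all incoming sums are below $0.8$. Hence the network is $0.01$-bounded. Its graph does not depend on $z$.

Let $B_v$ be the set of sources $(e,i)$ of $v$ with $i\ge1$. A *node test* at $v$ seeds all of $H$ except $v$, together with one of the following:

- **(a)** $B_v$, alone or with one pad of $v$;
- **(b)** $B_v$ with one source $(e,i)$ replaced by $(e',0)$, where $e'=e$ at a sum node and $e'$ is any arc of $H$ entering $v$ at a copy node;
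- **(c)** nothing else, if $v$ is a sum node.

An *edge test* at $\{u,v\}$ has a parameter $j\in\{1,2\}$. It seeds all of $H$ except $u$ and $v$. At $v$, it seeds the first $j$ pads and all of $B_v$ except the sources $((u,v),i)$ with $i>j$. It does the same at $u$, with the roles exchanged.

Let $\mathcal D$ be uniform on the list of all $J=O(n)$ tests.

**Lemma C.1.** *The law of $(X,Y)$ is the same for every solution $z$, and it can be sampled without knowing one.*

*Proof.* In a node test, only $v$ can change state. It activates with probability equal to its seeded incoming weight. Each arc of $H$ and its three sources in $B_v$ contribute $0.06$ in total. By equations 2 and 3, the seeded weight in each of (a), (b) and (c) is therefore a known constant.

In an edge test, write $s=j/3$, $c=z_{uv}$ and $d=z_{vu}$. The seeded weights entering $u$ and $v$ are $a=s(1-d)$ and $b=s(1-c)$. The parent representation gives
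$$F_u=a+bd=s(1-\nu),\qquad F_v=b+ac=s(1-\nu).\tag{1}$$
Neither node activates with probability $(1-s+sd)(1-s+sc)$. This is known because $\{c,d\}=\{0.01,0.02\}$. These three probabilities determine the law. ∎

### C.3 Proof of Theorem 3

Fix a set $T$. Its *local tests* are the node tests at its triangle and its three elements, and the edge tests on the six edges among these nodes.

First suppose that some weights on $G$ reproduce the marginals of all local tests exactly. Write $\hat z_e$ for these weights on the arcs of $H$. Tests (a) and (b) imply the following at each of the six nodes $v$:

- The pads have the intended weights.
- The four sources of an arc $e$ have a common weight, which we write as $0.02-z'_e/3$.
- If $v$ is a copy node, all entering $z'_e$ are equal.
- The sum of $\hat z_e-z'_e$ over the arcs $e$ of $H$ entering $v$ is zero.

For a local edge $\{u,v\}$, put $c=\hat z_{uv}$, $d=\hat z_{vu}$, $c'=z'_{uv}$ and $d'=z'_{vu}$. By the facts above, the seeded weights in its edge tests are
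$$a=(d'-d)+s(1-d'),\qquad b=(c'-c)+s(1-c').$$
The identities (1) hold at $s=1/3$ and $s=2/3$. They are affine in $s$, so they hold for all real $s$.

Setting $s=1$ gives $cd=\nu$. Setting $s=0$ gives
$$(d'-d)+d(c'-c)=0,\qquad c(d'-d)+(c'-c)=0.$$
Since $cd\ne1$, we get $c'=c$ and $d'=d$. Thus $\hat z$ satisfies equation 1 on the six edges and equation 2 at $T_1$ and $T_2$. Test (c) gives equation 3 at $T_3$. By Section C.1, the three weights from $T_1$ to its elements all equal $0.01$ or all equal $0.02$.

Next we allow small errors. The local marginals are continuous functions of the weights entering the six nodes. These weights range over a compact set, and the local structure is the same for every $T$ and every instance. By compactness, there is an absolute constant $\zeta\in(0,0.001)$ with the following property. If all local marginals are correct within $\zeta$, then the three weights are all within $0.001$ of $0.01$ or all within $0.001$ of $0.02$.

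Suppose that the marginals of all tests are correct within $\zeta$, and round these weights for every set. By test (c), the rounded weights entering an element sum to within $0.004$ of $0.04$. The sum is a multiple of $0.01$, so it equals $0.04$. The rounded weights therefore describe an exact cover.

Finally, run a proper learner on samples from Lemma C.1, with $\varepsilon=\zeta/(2nJ)$. If an exact cover exists, Markov's inequality gives $\mathcal L\le\zeta/(nJ)$ with probability at least $1/2$. In that event every test marginal is correct within $\zeta$, and rounding finds a cover. We accept only after checking the cover. This is an RP algorithm for an NP-complete problem. ∎

## D Proof of Theorem 4

**The likelihoods.** In case (a), let $t_v$ be the activation time of $v$ and put $Y_{-1}=\emptyset$. The observation confines the threshold of each unseeded node to an interval. Its probability is
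$$P_w=\prod_{v\in Y\setminus X}w_v(Y_{t_v-1}\setminus Y_{t_v-2})\ \prod_{v\notin Y}(1-w_v(Y)).$$

In case (b), we use one parameter for each pair of opposite arcs and give all other arcs weight zero. The final set is $Y$ exactly when two independent events occur. No node outside $Y$ has a parent in $Y$, and the parent choices of $Y\setminus X$ form a forest on $Y$ rooted at $X$.

Let $\Lambda_w$ be the matrix indexed by $Y\setminus X$, with diagonal entries $w_v(Y)$ and off-diagonal entries $-w_{uv}$. By the matrix-tree theorem, the total weight of these forests is $\det\Lambda_w$. Hence
$$P_w=\det\Lambda_w\ \prod_{v\notin Y}(1-w_v(Y)),$$
where an empty determinant equals one.

**Convexity and gradients.** Let $\gamma=\varepsilon^2/(4n)$. Let $\mathcal W$ be the polytope on which every parameter is at least $\gamma/n$ and every $w_v(V)$ is at most $1-\gamma$. Its diameter is at most $\sqrt{2n}$.

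Every observation that is possible under the true weights $w^*$ has $P_w>0$ on $\mathcal W$. In case (b), $\Lambda_w$ is symmetric, diagonally dominant and nonsingular, so it is positive definite. It is also linear in $w$. Since $\log$ and $\log\det$ are concave, $-\log P_w$ is convex in both cases.

Each parameter occurs in at most one factor of $P_w$. That factor is either $1-w_v(Y)\ge\gamma$, or affine in the parameter with nonnegative coefficients. So every partial derivative of $\log P_w$ has absolute value at most $n/\gamma$, and the gradient norm is at most $n^2/\gamma$. Gradients and projections onto $\mathcal W$ are computable in polynomial time.

**The error.** Define $w^\circ\in\mathcal W$ by $w^\circ_e=(1-2\gamma)w^*_e+\gamma/n$. Every weight, and every quantity $1-w_v(Y)$, is at least $1-2\gamma$ times its value under $w^*$. Each likelihood is a sum of products of at most $n$ such terms. Therefore $P_{w^\circ}\ge(1-2\gamma)^nP_{w^*}$, and for every $X$,
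$$\mathrm{KL}(P_{w^*}\|P_{w^\circ})\le4n\gamma=\varepsilon^2.$$

Run stochastic gradient descent on $-\log P_w$ over $\mathcal W$, with $m=\lceil2n^5/(\gamma^2\varepsilon^4)\rceil$ cascades. Its output $\hat w$ has expected log loss at most $\varepsilon^2$ above that of $w^\circ$. Hence $\mathbb E\,\mathrm{KL}(P_{w^*}\|P_{\hat w})\le2\varepsilon^2$, where the expectation is over $X$ and the sample.

By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $\varepsilon$. This distance bounds the error in every marginal $F_v(X)$, so $\mathbb E\,\mathcal L\le\varepsilon$. ∎
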